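\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}

\title{HOGWILD!-Gibbs Can Be Exponentially Accurate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lock-free asynchronous Gibbs sampling is biased. Already for the energy of a high-temperature Ising model on $n$ variables, the bias can exceed the standard deviation once delays reach order $\sqrt n$. We show that the bias can be removed afterwards, with no locks, no timestamps and no knowledge of the delay distribution. We run the sampler $K$ times, discard a different fraction of the writes in each run, and output a fixed linear combination of the results. Suppose that the delays are homogeneous in time, and that their size and their memory are at most $R$. Under Dobrushin's condition, for zero-field Ising models on any graph and for all models of bounded degree, the bias on a polynomial of constant degree is then $O((CKR/n)^K)$ times the $\ell_1$ norm of its coefficients. Hence such polynomials of all the variables can be estimated with any inverse polynomial bias in $O(n\log^3 n)$ steps, for delays as large as $n/\log n$. The combination increases the standard deviation by a factor of at most $4$. For the Ising model on a lattice, we extend the result to every temperature above the critical one. We also prove that every stable scheme of this kind needs a polylogarithmic slowdown, and that a bound on the mean delay alone would not suffice.
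\end{abstract}

\section{Introduction}

A Gibbs sampler resamples one variable of a graphical model at a time, and each update is meant to see the results of all earlier ones. The cheapest way to parallelize it is to drop this requirement and let many threads update a shared configuration from stale reads. Smola and Narayanamurthy~\cite{SN10} proposed doing so. The method is called HOGWILD!-Gibbs after its counterpart for gradient descent~\cite{NRRW11}, and Johnson et al.~\cite{JSW13} analyzed it on Gaussian models. Stale reads also arise in sampling hardware. The million-spin machine of Aadit et al.~\cite{A26} exchanges delayed values between chips, and its behavior is governed by the ratio of the communication frequency to the update frequency.

For discrete models on $n$ variables that satisfy Dobrushin's condition, De Sa et al.~\cite{DOR16} showed that a mean delay of $\tau$ changes the probability of an event on $d$ variables by $O(d\tau/n)$. Daskalakis, Dikkala and Jayanti~\cite{DDJ18} asked about functions of all the variables. For constant $\tau$, they bounded the bias of a degree-$d$ polynomial of an Ising model by $n^{(d-1)/2}$ up to logarithms, which is below the scale $n^{d/2}$ of its fluctuations. More recently, Lin et al.~\cite{LSZ26} gave Hellinger bounds for Gibbs samplers with inexact updates, which are small when each update errs by $o(n^{-1/2})$.

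These bounds are of first order in the perturbation, and for a single run this cannot be avoided. In Section~\ref{sec:lower} we see an Ising model whose energy has standard deviation $\Theta(\sqrt n)$ and acquires bias $\Omega(R)$ from delays of size $R\le n$. Averaging more samples does not reduce this error. The known remedies change the algorithm. They schedule updates by a coloring~\cite{GLGG11}, add a Metropolis correction~\cite{TSD20}, or make the processors cooperate in simulating the sequential chain~\cite{FHY21,LY22}.

We ask how accurate an estimate can be if the asynchronous sampler must be used as it is. The only control we assume is a \emph{write probability} $\lambda$: a thread computes its update as usual, and with probability $1-\lambda$ it throws the result away. This is the same as padding the model with dummy variables, to a total of $n/\lambda$. The experiments of~\cite{DDJ18} found that the average delay depends on the number of processors and not on the number of variables. This suggests that $\lambda$ scales the effect of the delays while leaving their unknown law unchanged. If so, one can try to extrapolate to $\lambda=0$, as in Algorithm~\ref{alg}.

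\begin{algorithm}[H]
\KwIn{A function $f$, a configuration $x_0$, an order $K\ge2$, a probability $\lambda$, run lengths $t_0,\dots,t_{K-1}$}
\For{$k=0$ \KwTo $K-1$}{
Set $r_k=K^{-2}+(1-K^{-2})\sin^2\frac{k\pi}{2(K-1)}$\;
Run HOGWILD!-Gibbs from $x_0$ for $t_k$ steps with write probability $\lambda r_k$, and call the result $Y^{(k)}$\;
}
Output $\hat f=\sum_k w_k f(Y^{(k)})$, where $w_k=\prod_{l\ne k}\frac{r_l}{r_l-r_k}$\;
\caption{Extrapolated HOGWILD!-Gibbs}
\label{alg}
\end{algorithm}

\paragraph{Our Results.} We consider delays that are homogeneous in time, with size and memory at most $R$ (Section~\ref{sec:model}). Their law is otherwise arbitrary, and it is unknown to the algorithm. With $p$ threads, $R$ is typically of order $p$ or $p\log n$.

\begin{itemize}
\item Under Dobrushin's condition, Algorithm~\ref{alg} has bias of order $(CK\lambda R/n)^K$, where $C$ does not depend on $n$, $R$ or $K$ (Theorem~\ref{thm:main}). This covers zero-field Ising models on arbitrary graphs, which is the setting of the polynomial bounds in~\cite{DDJ18}, and all models of bounded degree. A single run may need $\Omega(R/\eps)$ steps per sweep to reach relative bias $\eps$. Algorithm~\ref{alg} needs $O(n\log^3(1/\eps)+R\log^4(1/\eps))$ steps in total (Corollary~\ref{cor:main}). Thus polynomials of constant degree can be estimated with inverse polynomial bias using $n/\operatorname{polylog} n$ threads, each making $\operatorname{polylog} n$ updates.

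\item The weights satisfy $\sum_k|w_k|\le4$, so the gain is not paid for in variance. For Lipschitz functions such as the energy, we also show under mild further assumptions that each run has variance $O(n)$, even for delays linear in $n$ (Theorem~\ref{thm:var}).

\item On lattices, Dobrushin's condition is not needed. At every temperature, extrapolation recovers the expectations of the sequential sampler at a cost polynomial in the number of sweeps and in $\log(1/\eps)$ (Theorem~\ref{thm:any}). This gives equilibrium expectations for the Ising model on the grid at every temperature above the critical one (Corollary~\ref{cor:lattice}).

\item For any extrapolation scheme with bounded weights, the slowest run must take $\Omega(R\log^2(1/\eps))$ steps per sweep. Ours takes $O(R\log^3(1/\eps))$ when $R$ is of order $n$, and we leave the exact exponent open. Our delay model is more restrictive than the bound on the mean assumed in~\cite{DDJ18}, and some restriction is necessary: with only that bound, the cost returns to $\Omega(R/\eps)$. The method also fails for general Lipschitz functions, so it yields expectations of smooth functions and not samples. See Theorem~\ref{thm:lower}.
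\end{itemize}

Extrapolation itself is an old idea, due to Richardson. Talay and Tubaro~\cite{TT90} applied it to discretized diffusions and their invariant measures; see also~\cite{DSM16,PP16}. Our use of the Poisson equation follows that literature~\cite{MST10}. In quantum computing the idea appears as zero-noise extrapolation~\cite{TBG17}. The closest result in spirit is that of Watson and Watkins~\cite{WW24}, who use well-conditioned nodes~\cite{LKW19} to remove Trotter error at cost $\operatorname{polylog}(1/\eps)$.

Our contribution is the expansion that makes extrapolation valid for asynchronous sampling, with a remainder that is uniform in $n$ and in the delay law. There are two obstacles. The shared configuration is not a Markov chain, and for $R$ close to $n$ every delay window contains many conflicting updates. We handle the first with an exact identity for the bias (Lemma~\ref{lem:identity}). We handle the second by showing that Dobrushin's contraction controls mixed differences of all orders at once (Lemma~\ref{lem:poisson}). Higher-order versions of Dobrushin's technique were used earlier to study the smoothness of Gibbs states~\cite{Gro79,Pra83}.

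\section{The Model and Preliminaries}

Let $\pi$ be a strictly positive distribution on $S^n$, where $S$ is finite. We write $\pi_i(\cdot\mid x)$ for the conditional law of variable $i$ given the other coordinates of $x$, and $\pi(f)$ for the expectation of $f$. An Ising model has $S=\{\pm1\}$ and $\pi(x)\propto\exp(\sum_i\theta_ix_i+\sum_{i<j}\theta_{ij}x_ix_j)$. It has zero field if every $\theta_i$ is $0$. A degree-$d$ polynomial of an Ising model is a function $f_a(x)=\sum_{|A|\le d}a_A\prod_{i\in A}x_i$. Logarithms are natural.

\begin{definition}[Mixed Differences]
Let $g$ be a complex function on $\mathcal X^n$, where $\mathcal X$ is finite. For $A\subseteq[n]$ and $x,y\in\mathcal X^n$, put
\[
\nabla_Ag(x,y)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}g(y_Bx_{B^c}),\qquad \delta_A(g)=\max_{x,y}|\nabla_Ag(x,y)|,
\]
where $y_Bx_{B^c}$ agrees with $y$ on $B$ and with $x$ elsewhere. In particular $\delta_\emptyset(g)=\norm g_\infty$. For $z>0$, put
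\[
\norm g_z=\sum_Az^{|A|}\delta_A(g),\qquad \norm g'_z=\sum_A|A|z^{|A|-1}\delta_A(g).
\]
\end{definition}

We write $\delta_j$ for $\delta_{\{j\}}$. Composing $g$ with a map that acts on each coordinate separately does not increase any $\delta_A(g)$. Induction on $|A|$ gives the product rule
\begin{equation}\label{eq:leibniz}
\nabla_A(g_1g_2)(x,y)=\sum_{B\subseteq A}\nabla_Bg_1(x,y)\;\nabla_{A\setminus B}\,g_2(y_Bx_{B^c},y).
\end{equation}
Since $z\mapsto\norm g_z$ is convex with derivative $\norm g'_z$,
\begin{equation}\label{eq:convex}
\norm g_z+\sigma\norm g'_z\le\norm g_{z+\sigma}\qquad(\sigma\ge0).
\end{equation}
If $g$ depends on $d$ coordinates, then $\norm g_z\le(1+2z)^d\norm g_\infty$. Hence
\begin{equation}\label{eq:poly}
\norm{f_a}_z\le(3/2)^d\norm a_1\qquad(z\le1/4).
\end{equation}

\begin{definition}[Influence, Dobrushin's Condition and Smoothness]
The joint influence of a nonempty set $B$ on a variable $i$ is
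\[
I(B,i)=\max_{x,y}\ \frac12\sum_{c\in S}\big|\nabla_B[\pi_i(c\mid\cdot)](x,y)\big|.
\]
For $B=\{j\}$ this is the usual influence $I(j,i)$. The model satisfies \emph{Dobrushin's condition} with parameter $\alpha<1$ if $\sum_jI(j,i)\le\alpha$ for all $i$. For $\kappa\ge1$, it is \emph{$\kappa$-smooth} if $\sum_{|B|=k}I(B,i)\le\kappa^k$ for all $i$ and all $k\ge2$.
\end{definition}

Smoothness is automatic for the models named in the introduction.

\begin{lemma}\label{lem:smooth}
A Markov random field of maximum degree $\Delta\ge1$ is $2\Delta$-smooth. An Ising model with $\max_i\sum_j|\theta_{ij}|\le\beta$ is $\max(1,3\beta)$-smooth. For a zero-field Ising model with Dobrushin parameter $\alpha<1$, one can take $\beta=\tanh^{-1}\alpha$.
\end{lemma}
\begin{proof}
For the first claim, $I(B,i)\le2^{|B|}$, and $I(B,i)=0$ unless $B$ consists of neighbors of $i$.

In an Ising model, $\pi_i(\pm1\mid x)=\frac12\pm\frac12\tanh(\theta_i+\sum_j\theta_{ij}x_j)$. The function $\tanh$ is analytic and bounded by $1$ within distance $3/4$ of the real axis. By Cauchy's estimate, its $k$th derivative is at most $k!(4/3)^k$ in absolute value on that axis. So $I(B,i)\le k!(4/3)^k\prod_{j\in B}2|\theta_{ij}|$ when $|B|=k$. The second claim follows from $\sum_{|B|=k}\prod_{j\in B}|\theta_{ij}|\le\beta^k/k!$.

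In zero field, the conditional laws of variable $i$ at the two extreme configurations are at total variation distance $\tanh\sum_j|\theta_{ij}|$. By the triangle inequality, this distance is at most $\alpha$.
\end{proof}

For a $\kappa$-smooth model with Dobrushin parameter $\alpha$, we set
\[
\gamma=\frac{1-\alpha}2,\qquad z_0=\frac{1-\alpha}{4\kappa^2},\qquad C_1=\frac{864}{\gamma z_0^2}.
\]
For $0<z\le z_0$ we have $\kappa z\le1/4$, and therefore
\begin{equation}\label{eq:psi}
\sum_{B\ne\emptyset}I(B,i)z^{|B|}\le\alpha z+\tfrac43\kappa^2z^2\le(1-\gamma)z .
\end{equation}

\subsection{Modeling Asynchronicity}\label{sec:model}

As in~\cite{DOR16,DDJ18}, time counts completed updates over all threads, and the delays do not depend on the configuration. Step $t$ has a \emph{delay table} $\tau_t=(\tau_t(i,j))_{i,j\in[n]}$. A run with write probability $\lambda$ starts with $Y_t=x_0$ for all $t\le0$. At step $t\ge1$ it picks $i\in[n]$ uniformly, forms the view $\tilde x_j=Y_{j,\,t-1-\tau_t(i,j)}$, and draws a value from $\pi_i(\cdot\mid\tilde x)$. With probability $\lambda$ the value is written to variable $i$. Otherwise $Y_t=Y_{t-1}$.

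\begin{definition}[Machine of Range $R$]
A machine of range $R$ is given by i.i.d.\ random variables $(\xi_t)_{t\in\mathbb Z}$ on a finite set, independent of the sampler's random choices, and a rule that computes $\tau_t$ from $(t\bmod R,\ \xi_{t-R},\dots,\xi_t)$. All delays lie in $\{0,\dots,R-1\}$. The machine may depend on $n$ and $\pi$, but not on $\lambda$.
\end{definition}

Examples include bounded tables that are i.i.d.\ across steps, fixed latencies between pairs of variables, and $R$ threads taking turns. Another is the \emph{barrier machine} $\tau_t(i,j)=(t-1)\bmod R$, in which all reads use a snapshot that is refreshed every $R$ steps.

Light tails can be truncated. If during each run the true tables agree with those of a machine of range $R$ except with probability $\eps'$, our bias bounds grow by at most $8\eps'\norm f_\infty$. For instance, suppose that each step is taken by a uniformly random one of $p$ threads, using the values it read just after its previous step. A delay then reaches $R$ with probability at most $e^{-R/p}$, so $R=O(p\log n)$ suffices for runs of polynomial length.

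Throughout, we write
\[
u=\lambda/n,\qquad h=Ru.
\]
Thus $u$ is the probability that a given variable is written in a given step. A \emph{sweep} is $1/u$ steps, and $h$ is the range of the machine measured in sweeps.

\subsection{Properties of the Extrapolation Weights}

The next lemma is a standard computation with the Chebyshev polynomials $\mathsf T_m$.

\begin{lemma}\label{lem:weights}
The nodes and weights of Algorithm~\ref{alg} satisfy $\sum_kw_kq(r_k)=q(0)$ for every polynomial $q$ of degree less than $K$. Moreover $K^{-2}\le r_k\le1$, $\sum_k|w_k|\le4$ and $\sum_k1/r_k\le3K^2$.
\end{lemma}
\begin{proof}
The first claim is Lagrange interpolation. Apply it to $q(r)=\mathsf T_{K-1}\big(\frac{1+K^{-2}-2r}{1-K^{-2}}\big)$. We have $q(r_k)=(-1)^k$, which is the sign of $w_k$. So
\[
\sum_k|w_k|=q(0)=\cosh\Big((K-1)\log\frac{K+1}{K-1}\Big)\le\cosh2<4.
\]
By concavity, the sine in the definition of $r_k$ is at least $k/(K-1)$. So $r_k\ge(1+k^2)/K^2$, which gives the last bound.
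\end{proof}

\section{Expanding the Bias of HOGWILD!-Gibbs in Powers of the Delay}\label{sec:expansion}

In this section $\pi$ is $\kappa$-smooth with Dobrushin parameter $\alpha<1$, and a machine of range $R$ is fixed. We show that the stationary expectation of a function is very close to a low-degree polynomial in $h$, whose constant term is the expectation under $\pi$.

We begin with the sequential sampler. Let $x^{i\to c}$ be $x$ with coordinate $i$ set to $c$, and put
\[
\mathsf E_ig(x)=\sum_c\pi_i(c\mid x)\,g(x^{i\to c}),\qquad L=\sum_i(\mathsf E_i-\Id).
\]
The generator $L$ is irreducible, so for every $\varphi$ the Poisson equation $-Lg=\varphi-\pi(\varphi)$ has a unique solution with $\pi(g)=0$. The solution gains one derivative in $z$, with a constant that does not depend on $n$.

\begin{lemma}\label{lem:poisson}
If $-Lg=\varphi-\pi(\varphi)$ and $0<z\le z_0$, then $\norm g'_z\le\norm\varphi_z/(\gamma z)$.
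\end{lemma}
\begin{proof}
If $i\in A$, then $\delta_A(\mathsf E_ig)=0$. If $i\notin A$, apply~\eqref{eq:leibniz} to each product $\pi_i(c\mid x)g(x^{i\to c})$ and sum over $c$. The term $B=\emptyset$ is an average of mixed differences of $g$ over $A$, so it is at most $\delta_A(g)$. For $B\ne\emptyset$, the real numbers $\nabla_B[\pi_i(c\mid\cdot)](x,y)$ sum to zero over $c$, and their positive parts sum to at most $I(B,i)$. They multiply mixed differences of $g$ over $A\setminus B$, any two of which differ by a mixed difference over $(A\setminus B)\cup\{i\}$. Hence
\[
\delta_A(\mathsf E_ig)\le\delta_A(g)+\sum_{\emptyset\ne B\subseteq A}I(B,i)\,\delta_{(A\setminus B)\cup\{i\}}(g)\qquad(i\notin A).
\]
The Poisson equation says that $ng=\varphi-\pi(\varphi)+\sum_i\mathsf E_ig$. For $A\ne\emptyset$, apply $\delta_A$ and cancel $(n-|A|)\delta_A(g)$ to get
\[
|A|\,\delta_A(g)\le\delta_A(\varphi)+\sum_{i\notin A}\ \sum_{\emptyset\ne B\subseteq A}I(B,i)\,\delta_{(A\setminus B)\cup\{i\}}(g).
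\]
Multiply by $z^{|A|}$ and sum over $A$. With $A'=(A\setminus B)\cup\{i\}$ we have $|A|=|A'|-1+|B|$, and the triple $(A',i,B)$ determines $A$. By~\eqref{eq:psi},
\[
z\norm g'_z\le\norm\varphi_z+\sum_{A'}\sum_{i\in A'}z^{|A'|-1}\delta_{A'}(g)\sum_{B\ne\emptyset}I(B,i)z^{|B|}\le\norm\varphi_z+(1-\gamma)z\norm g'_z.\qedhere
\]
\end{proof}

Next we turn the asynchronous sampler into a Markov chain. The \emph{track} of variable $j$ at time $t$ is $\omega_j=(Y_{j,t-R+1},\dots,Y_{j,t})\in S^R$. Let $\omega=(\omega_1,\dots,\omega_n)$ and $\Xi=(\xi_{t-R+1},\dots,\xi_t)$. Divide time into \emph{epochs} of $R$ steps. Observed at the times $0,R,2R,\dots$, the pair $(\omega,\Xi)$ is a time-homogeneous Markov chain on a finite set. For a function $G(\omega,\Xi)$, we define $\norm G_z$ and $\norm G'_z$ by treating each track as one coordinate and then taking the maximum over $\Xi$. A function on $S^n$ is identified with the corresponding function of the newest entries of the tracks, which has the same norms.

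Let $\sh$ be the map that drops the oldest entry of every track and repeats the newest one. Let $\sh^{i,c}$ do the same, except that it appends $c$ to track $i$. The old block $\Xi$ and the new block $\Xi'$ determine the tables of an epoch. Given them, step $t$ of the epoch acts on functions of $\omega$ as $T_t=T^\circ+uD_t$, where
\[
T^\circ G(\omega)=G(\sh\,\omega),\qquad D_tG(\omega)=\sum_i\sum_c\pi_i\big(c\mid\tilde x^{t,i}(\omega)\big)\big(G(\sh^{i,c}\omega)-G(\sh\,\omega)\big).
\]
Here coordinate $j$ of the view $\tilde x^{t,i}(\omega)$ is a fixed entry of $\omega_j$. The transition operator of the chain is
\[
P(h)G(\omega,\Xi)=\E_{\Xi'}\big[\big(T_1\cdots T_R\,G(\cdot,\Xi')\big)(\omega)\big],\qquad u=h/R .
\]
This is a polynomial in $h$, so it is defined for all complex $h$.

The operator $\Pi=P(0)$ replaces each track by the constant track with its newest value, and averages over a fresh $\Xi'$. It is a projection onto the functions on $S^n$, and $\norm{\Pi G}_z\le\norm G_z$. Define two more operator polynomials,
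\[
Q(h)=\frac{P(h)-\Pi}h,\qquad \widetilde Q(h)=\frac{Q(h)-Q(0)}h .
\]
Telescoping gives
\begin{equation}\label{eq:Q}
Q(h)G=\E_{\Xi'}\Big[\frac1R\sum_{t=1}^RT_1\cdots T_{t-1}\,D_t\,(T^\circ)^{R-t}\,G(\cdot,\Xi')\Big].
\end{equation}
Constant tracks are fixed by $\sh$, and every view of them is up to date. So~\eqref{eq:Q} gives
\begin{equation}\label{eq:L}
\Pi\,Q(0)\,\Pi=L\,\Pi .
\end{equation}

The next lemma shows that $Q(h)$ loses one derivative in $z$, again with a constant that does not depend on $n$ or $R$.

\begin{lemma}\label{lem:epoch}
For complex $h$ and $z>0$ with $z+3|h|\le z_0$, we have $\norm{Q(h)G}_z\le3\norm G'_{z+3|h|}$.
\end{lemma}
\begin{proof}
Fix $\Xi$ and $\Xi'$, so that $G$ is a function of $\omega$. Fix $t$ and $i$, and let $H_c=G\circ\sh^{i,c}-G\circ\sh$. Both maps act track by track, and they agree outside track $i$. So $\delta_A(H_c)\le\delta_{A\cup\{i\}}(G)$ if $i\notin A$, and $\delta_A(H_c)\le2\delta_A(G)$ if $i\in A$. This gives
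\[
\sum_Az^{|A|}\max_c\delta_A(H_c)\le(1+2z)\sum_{A\ni i}z^{|A|-1}\delta_A(G).
\]
Let $p_c(\omega)=\pi_i(c\mid\tilde x^{t,i}(\omega))$. The view is also formed track by track. So $\sum_c|\nabla_Bp_c|$ equals $1$ for $B=\emptyset$ and is at most $2I(B,i)$ otherwise. By~\eqref{eq:leibniz} and~\eqref{eq:psi}, for $z\le z_0\le1/4$,
\[
\Big\lVert\sum_cp_cH_c\Big\rVert_z\le(1+2z)^2\sum_{A\ni i}z^{|A|-1}\delta_A(G)\le3\sum_{A\ni i}z^{|A|-1}\delta_A(G).
\]
Summing over $i$ gives $\norm{D_tG}_z\le3\norm G'_z$. The operator $T^\circ$ increases no $\delta_A$, so~\eqref{eq:convex} gives $\norm{T_tG}_z\le\norm G_{z+3|u|}$. Applying these bounds from left to right in~\eqref{eq:Q} bounds each summand by $3\norm G'_{z+3R|u|}$.
\end{proof}

Let $\cG G$ be the solution of the Poisson equation with $\varphi=\Pi G$. For complex $\zeta$, define
\[
\cB(\zeta)=Q(\zeta)\big(\Id+Q(0)\cG\big)+\widetilde Q(\zeta)\,\cG .
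\]
The following identity expresses the bias of $G$ as $h$ times another stationary expectation. It can therefore be iterated.

\begin{lemma}\label{lem:identity}
Let $0<h\le R/n$, and let $\mu_h$ be a stationary distribution of $P(h)$. For every $G$,
\[
\mu_h(G)=\pi(\Pi G)+h\,\mu_h\big(\cB(h)G\big).
\]
\end{lemma}
\begin{proof}
Stationarity says that $\mu_h(H-\Pi H)=h\,\mu_h(Q(h)H)$ for every $H$. Let $g=\cG G$. Since $\Pi g=g$, the choice $H=g$ gives $\mu_h(Q(h)g)=0$, that is,
\[
\mu_h(Q(0)g)=-h\,\mu_h(\widetilde Q(h)g).
\]
Now choose $H=G+Q(0)g$. By~\eqref{eq:L}, $\Pi H=\Pi G+Lg$, which is the constant $\pi(\Pi G)$. Hence
\[
\mu_h(G)+\mu_h(Q(0)g)-\pi(\Pi G)=h\,\mu_h(Q(h)H).
\]
Subtract the first display from the second.
\end{proof}

\begin{lemma}[Expansion of the Bias]\label{lem:expansion}
For every $f:S^n\to\mathbb R$ and $K\ge1$, there is a polynomial $q$ of degree less than $K$ with $q(0)=\pi(f)$ such that
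\[
|\mu_h(f)-q(h)|\le(C_1Kh)^K\norm f_{z_0}\qquad\text{for all }0<h\le\min\Big(\frac Rn,\frac1{C_1K}\Big).
\]
\end{lemma}
\begin{proof}
We let the parameter $z$ shrink a little at each application of $\cB$, as in Cauchy--Kovalevskaya arguments. Put $\sigma=z_0/(4K)$ and $\ell=6/(\gamma z_0)\ge1$. By Lemmas~\ref{lem:poisson} and~\ref{lem:epoch},
\begin{equation}\label{eq:QG}
\norm{Q(\zeta)\cG G}_z\le\ell\norm G_{z+3|\zeta|}\qquad\text{if }z\ge z_0/2\text{ and }z+3|\zeta|\le z_0 .
\end{equation}
Let $|\zeta|\le\sigma/3$ and $z_0/2\le z\le z_0-2\sigma$. Lemma~\ref{lem:epoch} and~\eqref{eq:convex} give $\norm{Q(\zeta)H}_z\le(3/\sigma)\norm H_{z+2\sigma}$ for every $H$. On the circle $|\zeta|=\sigma/3$, inequality~\eqref{eq:QG} gives $\norm{\widetilde Q(\zeta)\cG G}_z\le(6\ell/\sigma)\norm G_{z+\sigma}$. By the maximum principle, the same bound holds inside the circle. Using~\eqref{eq:QG} once more at $\zeta=0$, we get
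\[
\norm{\cB(\zeta)G}_z\le\frac{3(1+\ell)+6\ell}\sigma\norm G_{z+2\sigma}\le\frac1{h_0}\norm G_{z+2\sigma},\qquad h_0:=\frac\sigma{12\ell}=\frac3{C_1K}.
\]
Since $2K\sigma=z_0/2$, this bound can be applied $K$ times. As $h_0\le\sigma/3$, it follows that
\[
\norm{\cB(\zeta)^kf}_\infty\le h_0^{-k}\norm f_{z_0}\qquad(0\le k\le K,\ |\zeta|\le h_0).
\]
Iterating Lemma~\ref{lem:identity} gives
\[
\mu_h(f)=\Phi(h)+h^K\mu_h\big(\cB(h)^Kf\big),\qquad \Phi(\zeta):=\sum_{k<K}\zeta^k\,\pi\big(\Pi\,\cB(\zeta)^kf\big).
\]
The function $\Phi$ is a polynomial with $\Phi(0)=\pi(f)$, and $|\Phi|\le K\norm f_{z_0}$ on the disc $|\zeta|\le h_0$. Let $q$ consist of its terms of degree less than $K$. For $h\le h_0/3$, Cauchy's estimate gives $|\Phi(h)-q(h)|\le2K(h/h_0)^K\norm f_{z_0}$. The total error is at most $(2K+1)(h/h_0)^K\norm f_{z_0}$, and $2K+1\le3^K$.
\end{proof}

\section{Estimating Global Functions Using Extrapolated HOGWILD!-Gibbs}

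The coefficients of $q$ depend on the model and on the machine, but Algorithm~\ref{alg} cancels them without knowing them. This gives our main theorem.

\begin{theorem}[Bias of Extrapolated HOGWILD!-Gibbs]\label{thm:main}
Let $\pi$ be $\kappa$-smooth with Dobrushin parameter $\alpha<1$. Let $K\ge2$ and $\lambda,\eta\in(0,1]$, and suppose that $C_1K\lambda R\le n$. Run Algorithm~\ref{alg} on any machine of range $R$, from any $x_0$, where each $t_k$ is a multiple of $R$ with $t_k\ge\frac n{\gamma\lambda r_k}\log\frac1{z_0\eta}$. Then for every $f:S^n\to\mathbb R$,
\[
\big|\E[\hat f]-\pi(f)\big|\le4\left(\Big(\frac{C_1K\lambda R}n\Big)^K+\eta\right)\norm f_{z_0}.
\]
\end{theorem}

To pass from stationary runs to finite ones we use a helper lemma. It is a variant of the coupling arguments of~\cite{DOR16,DDJ18}.

\begin{lemma}\label{lem:coupling}
Let $h\le\gamma$, and let $M$ be the matrix with entries $M_{ij}=(1-u)\mathbf 1_{i=j}+\frac u{1-h}I(j,i)$. Its row sums are at most $1-\gamma u$. Consider two runs that use the same fixed tables after time $s$, and whose tracks at time $s$ agree outside a set $A$. They can be coupled so that $\Pr[Y_{i,t}\ne Y'_{i,t}]\le(M^{t-s}\mathbf 1_A)_i$ for all $i$ and all $t\ge s$.
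\end{lemma}
\begin{proof}
The bound on the row sums follows from $\alpha=1-2\gamma\le(1-\gamma)(1-h)$. At each step, give both runs the same variable and the same decision to write, and couple the two new values optimally. The disagreement probabilities $p_t(i)$ then satisfy
\[
p_t(i)\le(1-u)\,p_{t-1}(i)+u\sum_jI(j,i)\,p_{t-1-\tau_t(i,j)}(j).
\]
Let $\bar p_t=M^{\max(t-s,0)}\mathbf 1_A$. Entrywise, $\bar p_t\ge(1-u)\bar p_{t-1}$ for every $t$. Since $(1-u)^R\ge1-h$, we get $\bar p_{t-1-\tau}\le\bar p_{t-1}/(1-h)$ for $0\le\tau<R$. Induction on $t$, starting from the times $s-R<t\le s$, now gives $p_t\le\bar p_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run $k$ has $u_k=\lambda r_k/n$ and $h_k=Ru_k\le1/(C_1K)\le\gamma$. Under a stationary distribution $\mu_{h_k}$, the block $\Xi$ has its product law. So we can compare run $k$ with a stationary run that uses the same variables $\xi_t$. Lemma~\ref{lem:coupling} with $A=[n]$ gives
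\[
\big|\E f(Y^{(k)})-\mu_{h_k}(f)\big|\le e^{-\gamma u_kt_k}\sum_j\delta_j(f)\le\eta\norm f_{z_0}.
\]
By Lemma~\ref{lem:expansion}, $\mu_{h_k}(f)$ is within $(C_1K\lambda R/n)^K\norm f_{z_0}$ of $q(h_k)$, with the same $q$ for all $k$. By Lemma~\ref{lem:weights}, $\sum_kw_kq(h_k)=q(0)=\pi(f)$ and $\sum_k|w_k|\le4$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $\pi$ be as in Theorem~\ref{thm:main}, let $\eps\in(0,1)$, and let $K=\lceil\log(8/\eps)\rceil$. With $O(K^3(n+KR))$ steps in total, Algorithm~\ref{alg} achieves bias at most $\eps\norm f_{z_0}$ for all $f$ at once. The implied constant depends only on $\alpha$ and $\kappa$.

In particular, fix $\alpha<1$, $d$ and $c>0$, and consider a zero-field Ising model with Dobrushin parameter $\alpha$. Every degree-$d$ polynomial with $\norm a_\infty\le1$ can be estimated with bias at most $n^{-c}$ in $O(n\log^3n)$ steps if $R\le n/\log n$, and in $O(n\log n)$ steps if $R\le n^{1-\Omega(1)}$.
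\end{corollary}
\begin{proof}
Take $\lambda=\min(1,n/(eC_1KR))$, $\eta=\eps/8$, and the smallest allowed $t_k$. By Lemma~\ref{lem:weights},
\[
\sum_kt_k\le KR+\frac{3K^2n}{\gamma\lambda}\log\frac8{z_0\eps}.
\]
For the second part, Lemma~\ref{lem:smooth} bounds $\kappa$ in terms of $\alpha$, and~\eqref{eq:poly} gives $\norm{f_a}_{z_0}=O(n^d)$. So we take $\eps$ of order $n^{-d-c}$. When $R\le n^{1-\Omega(1)}$, we apply Theorem~\ref{thm:main} instead with $\lambda=1$ and a large constant $K$.
\end{proof}

We turn to the variance. By Lemma~\ref{lem:weights}, the standard deviation of $\hat f$ is at most four times the largest standard deviation among the values $f(Y^{(k)})$. The next theorem bounds the latter, and it applies to every run in Theorem~\ref{thm:main}. Its hypothesis on the influences holds for Ising models with $\max_i\sum_j\tanh|\theta_{ij}|\le\alpha$. Its hypothesis on the machine holds with $b\le3$ for all the examples of Section~\ref{sec:model}.

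\begin{theorem}[Variance of HOGWILD!-Gibbs under Long Delays]\label{thm:var}
Suppose that the row sums and the column sums of the influence matrix are at most $\alpha<1$, and that $h\le\gamma$. Suppose also that changing one $\xi_s$ changes at most $b$ tables, where $b\ge1$. Then for all $f$ and $t$,
\[
\Var[f(Y_t)]\le\frac{3b^2}\gamma\sum_j\delta_j(f)^2 .
\]
\end{theorem}
\begin{proof}
Let $o=(\delta_j(f))_j$ and $c_s=(M^\top)^{t-s}o$, with $M$ as in Lemma~\ref{lem:coupling}. The row and column sums of $M$ are at most $1-\gamma u$, so $\norm{c_s}_2\le(1-\gamma u)^{t-s}\norm o_2$. For fixed tables, Lemma~\ref{lem:coupling} shows that changing track $i$ at time $s$ changes the conditional expectation of $f(Y_t)$ by at most $c_s(i)$.

Condition on the tables and reveal the steps one at a time. Step $s$ writes to variable $i$ with probability $u$, and the result then differs from that of an idle step only in track $i$. So the martingale increment at step $s$ has variance at most $u\norm{c_s}_2^2$. These variances sum to at most $\norm o_2^2/\gamma$.

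It remains to bound the variance of $\E[f(Y_t)\mid\text{tables}]$. Changing the table of step $s$ changes this expectation by at most $u\norm{c_s}_1\le u\sqrt n\norm{c_s}_2$. Changing $\xi_s$ changes at most $b$ tables, all at steps in $[s,s+R]$. By the Efron--Stein inequality, the variance is at most
\[
b^2u^2n\norm o_2^2\Big(R+\frac1{\gamma u}\Big)\le b^2\norm o_2^2\Big(h+\frac1\gamma\Big)\le\frac{2b^2}\gamma\norm o_2^2.\qedhere
\]
\end{proof}

\subsection{Going Beyond Dobrushin's Condition}

At low temperature the sequential sampler may itself be far from $\pi$, so we compare with that sampler directly. Let $(X_s)_{s\ge0}$ be the continuous-time chain with generator $L$, started at $x_0$. Let $\Theta$ be an independent sum of $m$ standard exponential variables. Thus $X_\Theta$ is the output of sequential Gibbs sampling after $m$ sweeps on average.

We stop the asynchronous runs in the matching way. An \emph{$m$-phase run} with parameter $h$ lasts for $N$ epochs. Here $N$ is an independent sum of $m$ geometric variables, each equal to $j\ge0$ with probability $h(1+h)^{-j-1}$. Its expected length is also $m$ sweeps.

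\begin{theorem}[Extrapolation at Any Temperature]\label{thm:any}
Let $\pi$ be a Markov random field of maximum degree $\Delta\ge1$, and let $f$ depend on a set $A$ of $d$ variables. For $m\ge1$ and $\eps\in(0,1)$, put $K=m+\lceil\log(d/\eps)\rceil+4$. Let $v$ be the number of vertices within distance $30\Delta K$ of $A$. If $600v^2\lambda R\le n$, then on any machine of range $R$, Algorithm~\ref{alg} with $m$-phase runs satisfies
\[
\big|\E[\hat f]-\E f(X_\Theta)\big|\le\eps\norm f_\infty .
\]
Its expected number of steps is at most $3mK^2n/\lambda$.
\end{theorem}
\begin{proof}
The number of steps follows from Lemma~\ref{lem:weights}. Assume $\norm f_\infty=1$. Put $\rho=30\Delta K$, and let $\Lambda$ be the set of vertices within distance $\rho$ of $A$. We first restrict all the processes to $\Lambda$, and then show that the restricted expectation is analytic in $h$.

\emph{Restriction.} Compare a run with the run that uses the same randomness but discards every write outside $\Lambda$. A write inside $\Lambda$ can produce a disagreement only if it reads an earlier disagreement at a neighbor. So if the runs end with a disagreement on $A$, then some walk with $\rho$ vertices that ends in $A$ was written in order. There are at most $d\Delta^\rho$ such walks. Given $N$, each is written in order with probability at most $\binom{NR}\rho u^\rho\le(Nh)^\rho/\rho!$. Since $h\le1$,
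\[
\E e^{Nh/4}=\Big(\frac h{1+h-e^{h/4}}\Big)^m\le2^m .
\]
Splitting according to whether $Nh>4K$, we bound the probability of a disagreement on $A$ by
\[
2^me^{-K}+d\,(4eK\Delta/\rho)^\rho\le(2^m+d)e^{-K}\le2e^{-4}\eps .
\]
The same bound holds for $X_\Theta$, with $\Theta$ in place of $Nh$. So the restriction changes $\E[\hat f]-\E f(X_\Theta)$ by at most $2(4+1)\cdot2e^{-4}\eps<\eps/2$.

\emph{Analyticity.} From now on, the sums over $i$ in $L$ and $D_t$ run over $\Lambda$. Equations~\eqref{eq:Q} and~\eqref{eq:L} still hold. We use the operator norm induced by $\norm\cdot_\infty$. Since $\norm{D_t}\le2v$, equation~\eqref{eq:Q} and the maximum principle give
\[
\norm{Q(0)}\le2v,\qquad\norm{Q(\zeta)}\le6v,\qquad\norm{\widetilde Q(\zeta)}\le16v^2\qquad\text{for }|\zeta|\le1/(2v).
\]
One phase has transition operator $U(h)=\sum_{j\ge0}h(1+h)^{-j-1}P(h)^j$, which satisfies
\[
\big[\Id-\Pi+h(\Id-Q(h))\big]U(h)=h\,\Id .
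\]
Multiplying on the left by $h^{-1}\Pi+\Id-\Pi$ removes the singularity at $h=0$:
\begin{equation}\label{eq:U}
\big[\Id-\Pi Q(0)-h\Pi\widetilde Q(h)+h(\Id-\Pi)(\Id-Q(h))\big]U(h)=\Pi+h(\Id-\Pi).
\end{equation}
Let $U_0=(\Id-L)^{-1}\Pi$, which is a Markov operator, and let $Z=\Id+U_0Q(0)$. Then $\norm Z\le3v$. By~\eqref{eq:L} we have $Z\Pi=U_0$, and hence $Z(\Id-\Pi Q(0))=\Id$. Multiplying~\eqref{eq:U} on the left by $Z$ gives
\[
(\Id-hJ(h))\,U(h)=U_0+hZ(\Id-\Pi),\qquad J(\zeta):=U_0\widetilde Q(\zeta)-Z(\Id-\Pi)(\Id-Q(\zeta)).
\]
On the disc $|\zeta|\le h_1:=1/(200v^2)$ we have $\norm{J(\zeta)}\le58v^2$. By the Neumann series, $U$ extends analytically to this disc, with $U(0)=U_0$ and $\norm{U(\zeta)}\le1.03/0.71<2$.

The expectation of $f$ after a restricted $m$-phase run is the value of $U(h)^mf$ at the initial tracks, averaged over the initial block $\Xi$. As a function of $h$ it is therefore analytic and bounded by $2^m$ on the disc. Its value at $0$ is $(\Id-L)^{-m}f(x_0)$, which is $\E f(X_\Theta)$ for the restricted chain. Every run has $h\le h_1/3$. There, this function is within $\frac32\cdot2^m3^{-K}$ of its Taylor polynomial of degree $K-1$. By Lemma~\ref{lem:weights}, the extrapolation error is at most $6\cdot2^m3^{-K}\le6e^{-4}\eps<\eps/2$.
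\end{proof}

\begin{corollary}\label{cor:lattice}
Fix $D$ and $d$. Let $\pi$ be the zero-field ferromagnetic Ising model on a $D$-dimensional torus with $n$ vertices, at a fixed temperature above the critical one. For $\eps\le1/2$, Algorithm~\ref{alg} estimates every degree-$d$ polynomial with bias at most $\eps\norm a_1$, using an expected number of steps of order $n\log^3(1/\eps)+R\log^{2D+3}(1/\eps)$.
\end{corollary}
\begin{proof}
We use the following known fact~\cite{MO94,LS16}. Above the critical temperature, under the monotone coupling of the chains started from all plus and from all minus, a given vertex disagrees at time $s$ with probability at most $Ce^{-cs}$. Here $C,c>0$ do not depend on the size of the torus.

For a monomial $f$ of degree at most $d$, this gives $|\E f(X_\Theta)-\pi(f)|\le2Cd(1+c)^{-m}$. Choose $m=O(\log(1/\eps))$ to make this at most $\eps/2$, and apply Theorem~\ref{thm:any} with accuracy $\eps/2$. We have $v=O(K^D)$ uniformly over the monomials, so the same runs serve for all of them. Take the largest allowed $\lambda$ and sum over the monomials.
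\end{proof}

\section{Limits of Extrapolation}\label{sec:lower}

Our lower bounds use the \emph{single-edge model}. This is the zero-field Ising model on $n$ variables whose only interaction is $\theta_{12}$. Put $\vartheta=\tanh\theta_{12}\in[0,1/2]$, so that the Dobrushin parameter is $\vartheta$ and $\pi(x_1x_2)=\vartheta$. For a given model, function and delay process, let $F(\lambda)$ be the limit of $\E f(Y_t)$ as $t\to\infty$ along multiples of $R$.

Take $f=x_1x_2$ and the barrier machine with $R\ge2$. If exactly one of the two variables is written during an epoch, the new value of $f$ has mean $\vartheta$. If both are written, its mean is $\vartheta^2$ times the old value. Solving for the fixed point gives
\begin{equation}\label{eq:edge}
F(\lambda)=\frac{\vartheta(1-y)}{1-\vartheta^2y},\qquad y:=\Pr[\text{both are written}\mid\text{at least one is written}]\ge\frac{1-e^{-h/2}}3 .
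\end{equation}
For the inequality, note that the first write comes within the first $\lfloor R/2\rfloor$ steps with conditional probability at least $1/3$, and at least $R/2$ steps then remain.

For $\vartheta=1/2$, the bias of a single run is therefore
\begin{equation}\label{eq:single}
\vartheta-F(\lambda)\ge\vartheta(1-\vartheta^2)y\ge\frac{1-e^{-h/2}}8 .
\end{equation}
So a single run needs $n/\lambda=\Omega(R/\eps)$ to reach a small bias $\eps$. The \emph{matching model} consists of $n/2$ disjoint copies of this edge. There, the energy $\mathcal H(x)=\sum_{\text{edges }ij}x_ix_j$ has standard deviation $\Theta(\sqrt n)$ under $\pi$ and bias $\Omega(\min(n,\lambda R))$.

A \emph{scheme of weight $W$} is a finite list of write probabilities $\lambda_k$ and real weights $w_k$ with $\sum_k|w_k|\le W$. Its \emph{error} is $|\sum_kw_kF(\lambda_k)-\pi(f)|$. Let $\lambda_*=\min_k\lambda_k$, so that its slowest run takes $n/\lambda_*$ steps per sweep. With long runs, Algorithm~\ref{alg} is a scheme of weight $4$, and in Corollary~\ref{cor:main} it has $n/\lambda_*=O(K^2n+K^3R)$.

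\begin{theorem}[Lower Bounds]\label{thm:lower}
For every $W\ge1$ there is $c>0$ such that the following hold for all $n,R\ge2$, all $0<\eps\le c$, and every scheme of weight $W$.
\begin{enumerate}
\item[(a)] Suppose that the error for $f=x_1x_2$ on the barrier machine is at most $\eps$ for every single-edge model. Then $n/\lambda_*\ge cR\log^2(1/\eps)$.
\item[(b)] Suppose that the error for $f=x_1x_2$ and $\vartheta=1/2$ is at most $\eps$ whenever the delays are i.i.d.\ across steps with mean at most $R$. Then $n/\lambda_*\ge cR/\eps$.
\item[(c)] Suppose that $n$ is even, $R\le n/4$ and $\lambda_*R\ge\sqrt n/c$. Then on the matching model with the barrier machine, some function that is $2$-Lipschitz in the Hamming distance has error at least $c\lambda_*R$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $y_k$ be the value of $y$ in~\eqref{eq:edge} for run $k$. Let $\nu$ be the signed measure on $[0,1]$ with mass $w_k(1-y_k)$ at each $y_k$ and mass $-1$ at $0$. The function
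\[
g(\zeta)=\int\frac{d\nu(y)}{1-\zeta y}
\]
is analytic and bounded by $2W+2$ on $|\zeta|\le1/2$. By~\eqref{eq:edge} the error is $|\vartheta g(\vartheta^2)|$, so $|g|\le4\eps$ on $[1/16,1/4]$. Apply the two-constants theorem to the disc with this segment removed. It gives an absolute constant $\chi>0$ such that $|g|\le(2W+2)(4\eps)^\chi$ on $|\zeta|=1/32$. By Cauchy's estimate,
\[
\Big|\int y^j\,d\nu\Big|\le32^j(2W+2)(4\eps)^\chi\qquad(j\ge0).
\]
Let $y_*=\min(1/2,\min_ky_k)$ and $q(y)=\mathsf T_m\big(\frac{1+y_*-2y}{1-y_*}\big)=\sum_jq_jy^j$. Then $|q|\le1$ on $[y_*,1]$, $q(0)\ge\cosh(2m\sqrt{y_*})$, and $\sum_j32^j|q_j|\le400^m$. Integrating $q$ against $\nu$ gives
\[
\cosh(2m\sqrt{y_*})\le W+400^m(2W+2)(4\eps)^\chi .
\]
For small $\eps$ we can choose $m$ of order $\log(1/\eps)$ so that the last term is at most $1$. Then $y_*=O_W(\log^{-2}(1/\eps))$, and in particular $y_*=\min_ky_k$. The inequality in~\eqref{eq:edge} now gives $\lambda_*R/n=O_W(\log^{-2}(1/\eps))$.

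(b) With no delays, $F=1/2$ for every run, so $|\sum_kw_k-1|\le2\eps$. Now put
\[
H=\big\lceil\max\big(8WR,\ 2(n/\lambda_*)\log(8W)\big)\big\rceil,\qquad r=R/H .
\]
Independently at each step, let all delays equal $H$ with probability $r$ and equal $0$ otherwise. A write to one of the two variables can be generated as follows: with probability $1/2$ copy the value read from the other variable, and otherwise use a fresh fair coin. Conditioning on the last such write gives
\[
F(\lambda_k)=\tfrac12(1-r+r\psi_k),
\]
where $\psi_k$ is the long-run correlation between two values of the same variable taken $H$ steps apart.

This correlation is the probability that both values are copies of the same coin. Trace the later value back in time. It is copied once on average, so it passes through a delayed read with probability at most $r$. The probability that it goes back $H$ steps without meeting a delayed read or a fresh coin is at most $(1-\lambda_k/(2n))^H$. Hence $0\le\psi_k\le1/(4W)$.

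Subtracting the errors for the two delay processes gives $r\,|\sum_kw_k-\sum_kw_k\psi_k|\le4\eps$. For $\eps\le1/4$ this implies $r\le16\eps$, that is, $H\ge R/(16\eps)$. For small $\eps$, the definition of $H$ then forces $n/\lambda_*=\Omega_W(R/\eps)$.

(c) Let $m=\lambda_*R/128$ and $f=\max(0,\,m-|\mathcal H-n/4|)$. Under $\pi$ the energy has mean $n/4$ and variance at most $n$, so $\pi(f)\ge m-\sqrt n$. Every run has $h\le1/4=\gamma$. By~\eqref{eq:single}, the long-run mean of $\mathcal H$ in each run is at most $n/4-nh/64\le n/4-2m$. By Theorem~\ref{thm:var}, its variance is at most $48n$. Chebyshev's inequality gives $0\le F(\lambda_k)\le48n/m$. So the error is at least $m-\sqrt n-48Wn/m$, which is at least $m/2$ when $c$ is small enough.
\end{proof}

\end{document}
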